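# A SHORT PROOF OF THE COST-DELAY TRADEOFF FOR ONLINE SAGA WITH FRESHLY INITIALIZED GRADIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper concerns online SAGA, the network resource allocation scheme of Chen, Mokhtari, Wang, Ribeiro and Giannakis. Their main theorem asserts an average cost within $O(\mu)$ of the optimum, with average queue length $O(\log^2(\mu)/\sqrt\mu)$. We give a self-contained proof built on three one-slot drift inequalities. It assumes bounded i.i.d. states, a compact convex allocation set, Slater's condition, strongly convex costs, and a dual function that is strongly concave near its maximizer. The printed statement needs two provisos. Each new sample's gradient must be stored at the current multiplier. For the cost bound, the optimal flows must also be balanced, which is automatic for nondecreasing costs under capacity limits. Examples show that the cost bound can fail without either proviso. Under the same conditions, a smaller offset saves a logarithmic factor in the queue length.

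***Index Terms*—** Network resource allocation, cost-delay tradeoff, Lyapunov drift, variance reduction.

## 1. INTRODUCTION

Queue-based network control uses scaled backlogs as Lagrange multipliers, and pays for an $O(\mu)$ optimality gap with queues of length $O(1/\mu)$ [1]. Square-root tradeoffs were obtained by steering the drift [2], and by subtracting the optimal multiplier from the backlog [3]. Huang, Liu and Hao [4] proposed learning this multiplier from observed states. Chen et al. [5, 6] made the learning inexpensive by running SAGA [7] on a growing training set. A stochastic gradient variant appears in [8].

The tradeoff for online SAGA [5, Theorem 3] is reached there in three stages. The first is a linear rate toward the empirical optimum. The second, in the manner of [9], compares the optimization error with the statistical accuracy as the training set grows, and concludes that the multipliers converge. The queueing analysis builds on this convergence. However, the tradeoff concerns only time averages. We show that it suffices for the learning error to vanish on time average, and that this follows from a telescoping sum.

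Our contributions are as follows.

- **c1)** We analyze the learner with one potential centered at the true multiplier. No empirical optimizer, convergence rate or induction on the sample size is needed.
- **c2)** We bound the queues with a quadratic potential. For balanced flows, we bound the cost with one further potential, which is Lipschitz and hence insensitive to occasional large learning errors. Neither pathwise convergence nor a stationary distribution is needed.
- **c3)** We show that the cost bound can fail if flows are unbalanced, or if new gradients are stored at a fixed initial multiplier. What we prove is therefore [5, Theorem 3] with these two points settled, under Assumptions 1 and 2 below.

The ingredients have earlier sources. Adding a memory term to the squared error is due to [7], and our version follows [10]. The quadratic queue drift is standard [1]. Exponential drift bounds go back to Hajek [11], and were applied to this tradeoff in [3]. The simplification comes from the centering in c1), and from taking a shifted logarithm of the exponential potential in c2).

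## 2. NETWORK MODEL AND DUAL PROBLEM

Consider a network with $d$ nodes and incidence matrix $A$. An entry of $A$ is $1$ if the link enters the node, $-1$ if it leaves the node, and $0$ otherwise. The state $s_t$ of slot $t$ specifies arrivals $c_t\ge0$ and a cost function $\Psi_t$. The controller chooses $x_t$ in a compact convex set $\mathcal X$, and the queues evolve as

$$q_{t+1}=[q_t+g_t]^+,\qquad g_t:=Ax_t+c_t. \tag{1}$$

For a random sequence $Y_t$, write

$$\langle Y_t\rangle:=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E[Y_t].$$

This average is subadditive. If $V_t\ge0$ and all variables are integrable, summing over $t$ gives the *drift rule*

$$\mathbb E[V_{t+1}-V_t]\le\mathbb E[Z_t-Y_t]\ \text{ for all }t\quad\Longrightarrow\quad\langle Y_t\rangle\le\langle Z_t\rangle. \tag{2}$$

The benchmark $\Psi^*$ is the infimum of $\langle\Psi_t(x_t)\rangle$ over all controls, causal or not, with $\langle\|q_t\|\rangle<\infty$. The states are identically distributed, and the dual functions are

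$$D_t(\lambda):=\min_{x\in\mathcal X}\big\{\Psi_t(x)+\lambda^\top(Ax+c_t)\big\},\qquad D(\lambda):=\mathbb E[D_t(\lambda)],\qquad\lambda\in\mathbb R^d. \tag{3}$$

Let $\lambda^*$ maximize $D$ over $\lambda\ge0$. Since $g_t\le q_{t+1}-q_t$, every control satisfies $\Psi_t(x_t)\ge D_t(\lambda^*)-\lambda^{*\top}(q_{t+1}-q_t)$. For a stable control, $\mathbb E\|q_T\|$ is bounded along a subsequence. Averaging along this subsequence gives

$$D(\lambda^*)\le\Psi^*. \tag{4}$$

## 3. DRIFT ANALYSIS OF ONLINE SAGA

We work under the following conditions.

**Assumption 1** The states are i.i.d. with bounded support. Some stationary policy $\chi$ with values in $\mathcal X$ satisfies $\mathbb E[A\chi(s_t)+c_t]\le-\zeta\mathbf 1$, where $\zeta>0$.

**Assumption 2** Each $\Psi_t$ is continuous and $\sigma$-strongly convex, and $\mathbb E[\max_{\mathcal X}|\Psi_t|]<\infty$. The function $D$ is $\epsilon$-strongly concave on a ball in $\mathbb R^d$ of radius $r>0$ about $\lambda^*$.

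The slack $\zeta$ ensures that $\lambda^*$ exists. Strong convexity makes the minimizer $x_t(\lambda)$ in (3) unique, and $\nabla D_t(\lambda)=Ax_t(\lambda)+c_t$. Let $M>0$ bound $\|Ax+c_t\|$ over all states and all $x\in\mathcal X$. As in [6], let $L$ be a Lipschitz constant of every $\nabla D_t$; the value $\|A\|^2/\sigma$ always works. In [5], strong concavity is not restricted to a ball. We use the weaker local form because a function with bounded gradient cannot be strongly concave on all of $\mathbb R^d$.

Put $p:=\nabla D(\lambda^*)$. Optimality means that $p\le0$ and $p^\top\lambda^*=0$. We call the problem **balanced** if $p=0$, that is, if optimal mean inflow equals optimal mean outflow at every node.

This equality is taken for granted in [5, Section 2]. It holds if $\lambda^*>0$. It also holds in the setting of the journal version [6], where $\mathcal X=\{0\le x\le\bar x\}$ and costs are nondecreasing, as observed in [8, Proposition 3]. Indeed, if $\lambda_i^*=0$, every link leaving node $i$ has a nonnegative price in (3). The unique minimizer sends nothing on these links, so $p_i\ge0$.

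Online SAGA keeps a dual function $\hat D_n$ and a stored gradient $h_n$ for each sample $n$ in its training set. A bar denotes the average over this set. One SAGA step draws a fresh uniform index $\tau$ and performs the simultaneous updates

$$\lambda\leftarrow\big[\lambda+\eta\big(\nabla\hat D_\tau(\lambda)-h_\tau+\bar h\big)\big]^+,\qquad h_\tau\leftarrow\nabla\hat D_\tau(\lambda). \tag{5}$$

> **Algorithm 1** Online SAGA
>
> Offline training supplies $N_{\rm off}$ samples, their stored gradients, and $\lambda_0\ge0$. Starting from $q_0\ge0$, repeat for $t=0,1,\dots$
>
> 1. Set $\gamma_t=\lambda_t+\mu q_t-\theta$, allocate $x_t=x_t(\gamma_t)$, and update the queues by (1).
> 2. Add $s_t$ to the training set, with stored gradient $\nabla D_t(\lambda_t)$.
> 3. Starting from $\lambda_t$, take $K$ steps (5) to obtain $\lambda_{t+1}$.

In [5], the argument of the new gradient in step 2 is printed as $\lambda_0$. We take it to be the starting point $\lambda_t$ of the slot's $K$ steps, a rule also used for online sampling in [12]. Example 2 shows that the theorem is false if the hot start is used instead.

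The offline output may be fixed, or bounded and independent of the online randomness. Our bounds thus hold both unconditionally and for every outcome of training, which covers the high-probability formulation of [5].

Write $e_t:=\lambda_t-\lambda^*$, and let $\mathbb E_t$ denote expectation given the history before slot $t$. Then $\mathbb E_t[g_t]=\nabla D(\gamma_t)$. The letter $C$ denotes constants independent of $t$, $\mu$ and $\theta$. Define

$$F(\lambda):=D(\lambda^*)+p^\top(\lambda-\lambda^*)-D(\lambda),\qquad G(\lambda):=(\lambda-\lambda^*)^\top\nabla F(\lambda).$$

The function $F$ is convex and $2M$-Lipschitz, with $0\le F(\lambda)\le\frac L2\|\lambda-\lambda^*\|^2$. Its slope along a ray is nondecreasing. Hence, for every unit vector $u$ and $\rho\ge0$, Assumption 2 gives

$$u^\top\nabla F(\lambda^*+\rho u)\ge\epsilon\min\{\rho,r\}. \tag{6}$$

Convexity and integration along the ray then yield

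$$G(\lambda)\ge F(\lambda)\ge\epsilon\alpha\big(\|\lambda-\lambda^*\|-\alpha\big),\qquad0<\alpha\le r. \tag{7}$$

### 3.1. Learning the multiplier

The only statistical input is a law of large numbers, which we prove by the usual finite approximation. With $N_t:=N_{\rm off}+t+1$, put

$$\Delta_t:=\sup_{\lambda\in\mathbb R^d}\Big\|\frac1{N_t}\sum_{n=1}^{N_t}\nabla\hat D_n(\lambda)-\nabla D(\lambda)\Big\|\le2M.$$

**Lemma 1.** *Under Assumptions 1 and 2, $\mathbb P(\Delta_t>\delta)$ decays exponentially in $t$ for each $\delta>0$.*

*Proof.* Let $x,x'$ be the minimizers in (3) for two costs $\Psi,\Psi'$ and the same $\lambda$. Adding their strong convexity inequalities gives $\sigma\|x-x'\|^2\le2\max_{\mathcal X}|\Psi-\Psi'|$. So the function $\nabla D_t(\cdot)$ depends continuously on $(\Psi_t,c_t)$, in the supremum norms. The continuous functions on $\mathcal X$ form a separable space, so the possible functions $\nabla D_t(\cdot)$ contain a dense sequence.

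Round each sample to the nearest of the first $m$ terms of this sequence. By bounded convergence, we can fix $m$ so that the expected rounding error is below $\delta/4$. Let $\pi_j$ and $\hat\pi_j$ be the probability and the empirical frequency of term $j$. Then

$$\Delta_t\le(\text{empirical mean rounding error})+\frac\delta4+M\sum_{j=1}^m|\hat\pi_j-\pi_j|.$$

By Hoeffding's inequality, each of these $m+1$ means of bounded variables deviates from its expectation by a fixed amount with exponentially small probability. The offline samples change them by only $O(1/t)$. ∎

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 with $K\ge1$ and $0<\eta\le1/(3L)$ satisfies $\langle\|e_t\|\rangle=0$.*

*Proof.* At any iterate $\lambda$ within slot $t$, put $e:=\lambda-\lambda^*$ and

$$a_n:=\nabla\hat D_n(\lambda)-\nabla\hat D_n(\lambda^*),\qquad b_n:=h_n-\nabla\hat D_n(\lambda^*),$$

$$U:=\|e\|^2+\tfrac53\eta^2\sum_n\|b_n\|^2.$$

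Each $\hat D_n$ is concave with $L$-Lipschitz gradient, so it satisfies the cocoercivity inequality [13, Theorem 2.1.5]

$$\|a_n\|^2\le-L\,e^\top a_n. \tag{8}$$

*Adding a sample.* The new entry has $b_n=a_n$, and $s_t$ is independent of $\lambda_t$. By (8), the conditional expected increase of $U$ is at most

$$\tfrac53\eta^2L\,G(\lambda_t)\le\tfrac{10}{18}\eta\,G(\lambda_t). \tag{9}$$

*Taking a step.* Let $w:=a_\tau-(b_\tau-\bar b)$. The direction in (5) is within $\Delta_t$ of $p+w$. Since $\lambda^*=[\lambda^*+\eta p]^+$ and projection is nonexpansive, the next error $e'$ satisfies $\|e'\|\le\|e+\eta w\|+\eta\Delta_t$.

Put $R_t:=\Delta_t(1+\|e_t\|)$, and note that $\|w\|\le6M$ and $\|e\|\le\|e_t\|+3K\eta M$. Square the bound on $\|e'\|$ and average over $\tau$. Young's inequality gives $\|w\|^2\le\frac52\|a_\tau\|^2+\frac53\|b_\tau-\bar b\|^2$, and a variance is at most the second moment. Therefore

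$$\mathbb E_\tau\|e'\|^2\le\|e\|^2+2\eta\,e^\top\bar a+\eta^2\,\mathbb E_\tau\big[\tfrac52\|a_\tau\|^2+\tfrac53\|b_\tau\|^2\big]+CR_t.$$

The step replaces $b_\tau$ by $a_\tau$, so the terms in $b_\tau$ cancel in the change of $U$:

$$\begin{aligned}\mathbb E_\tau[U'-U]&\le2\eta\,e^\top\bar a+\tfrac{25}6\eta^2\,\mathbb E_\tau\|a_\tau\|^2+CR_t\\&\le\tfrac{11}{18}\eta\,e^\top\bar a+CR_t\\&\le-\tfrac{11}{18}\eta\,G(\lambda)+CR_t.\end{aligned} \tag{10}$$

The second line uses (8) and $\eta L\le1/3$. The third uses $\|\bar a+\nabla F(\lambda)\|\le2\Delta_t$.

*Averaging.* Let $U_t$ be the potential at the start of slot $t$. The first step of the slot is taken at $\lambda_t$, and $G\ge0$ at the later steps. Thus (9) and (10) give

$$\mathbb E[U_{t+1}-U_t]\le\tfrac{\eta}{18}\,\mathbb E\big[CR_t-G(\lambda_t)\big].$$

We have $\|e_t\|=O(t)$ surely, and (7) gives $1+\|e_t\|\le C(1+G(\lambda_t))$. Fix $\delta\in(0,1)$, and split according to whether $\Delta_t$ exceeds a small enough constant. Lemma 1 yields

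$$\mathbb E[CR_t]\le\delta\big(1+\mathbb E[G(\lambda_t)]\big)+o(1).$$

By (2), $(1-\delta)\langle G(\lambda_t)\rangle\le\delta$. Hence $\langle G(\lambda_t)\rangle=0$, and (7) gives $\langle\|e_t\|\rangle\le\alpha$ for every $\alpha\in(0,r]$. ∎

### 3.2. The cost-delay tradeoff

From now on, $\theta=\beta\sqrt\mu\,\mathbf 1$ with $\beta\ge1$. The offset keeps the queues away from zero, where service would be wasted. Let $J_t$ be the indicator that some entry of $q_t$ is zero.

**Lemma 2.** *Under the conditions of Theorem 1, suppose that the problem is balanced. There is $\mu_0>0$, independent of $\beta$, such that $\langle J_t\rangle\le C\exp(-\beta)$ for $0<\mu\le\mu_0$.*

*Proof.* Choose $\rho>0$ with $\epsilon\rho\tanh\rho\ge M^2+1$, and let $\sqrt{\mu_0}:=\min\{1/(2M),\,r/\rho\}$. Put

$$y_t:=\sqrt\mu\,q_t-\beta\mathbf 1,\qquad W_t:=\cosh\|y_t\|,$$

and write $y_t=\|y_t\|u_t$ with $u_t$ a unit vector. Nonexpansiveness gives $\|y_{t+1}\|\le\|y_t+\sqrt\mu\,g_t\|$.

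The Hessian of the smooth function $\cosh\|y\|$ has radial eigenvalue $\cosh\|y\|$ and tangential eigenvalue $\sinh\|y\|/\|y\|$. Both are at most $2W_t$ within distance $1/2$ of $y_t$. By Taylor's theorem,

$$W_{t+1}-W_t\le\sqrt\mu\,\sinh(\|y_t\|)\,u_t^\top g_t+\mu M^2W_t.$$

Since $p=0$ and $\gamma_t=\lambda^*+\sqrt\mu\,y_t+e_t$, inequality (6) gives

$$u_t^\top\mathbb E_t[g_t]\le-\epsilon\min\{\sqrt\mu\|y_t\|,r\}+L\|e_t\|.$$

If $\|y_t\|\ge\rho$, the negative term contributes at most $-\mu(M^2+1)W_t$ to the drift. Otherwise $W_t\le\cosh\rho$. In both cases, with $C_0:=(M^2+1)\cosh\rho$,

$$\mathbb E_t[W_{t+1}-W_t]\le\mu(C_0-W_t)+\sqrt\mu\,L\|e_t\|\,W_t. \tag{11}$$

Here the learning error is multiplied by the unbounded factor $W_t$. To remove this factor, use the potential

$$V_t:=\log(B+W_t),\qquad B:=\cosh\beta.$$

Concavity of the logarithm gives $V_{t+1}-V_t\le(W_{t+1}-W_t)/(B+W_t)$. Hence (11) implies

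$$\mathbb E_t[V_{t+1}-V_t]\le\frac{\mu C_0}B-\frac{\mu W_t}{B+W_t}+\sqrt\mu\,L\|e_t\|.$$

If a queue is empty, then $\|y_t\|\ge\beta$, so $W_t/(B+W_t)\ge1/2$. Now (2) and Theorem 1 give $\langle J_t\rangle\le2C_0/B\le4C_0\exp(-\beta)$. ∎

**Theorem 2.** *Under Assumptions 1 and 2, run Algorithm 1 with $K\ge1$, $0<\eta\le1/(3L)$, $0<\mu\le\mu_0$, and $\theta=\beta\sqrt\mu\,\mathbf 1$, where $1\le\beta\le r/\sqrt\mu$. Then*

$$\langle\|q_t\|\rangle\le C\beta/\sqrt\mu. \tag{12}$$

*If the problem is balanced, then also*

$$\langle\Psi_t(x_t)\rangle\le\Psi^*+\tfrac12M^2\mu+C\exp(-\beta). \tag{13}$$

*In particular, as $\mu\to0$, the offset $\theta=\sqrt\mu\log^2(\mu)\mathbf 1$ gives average queue length $O(\log^2(\mu)/\sqrt\mu)$ and, for balanced problems, average cost at most $\Psi^*+O(\mu)$.*

*Proof.* For any fixed $z\ge0$, nonexpansiveness gives

$$\|\mu q_{t+1}-z\|^2\le\|\mu q_t-z\|^2-2\mu(z-\mu q_t)^\top g_t+\mu^2M^2.$$

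By (2),

$$\big\langle(z-\mu q_t)^\top g_t\big\rangle\le\tfrac12M^2\mu. \tag{14}$$

*Queue length.* Convexity of $F$ and $q_t^\top p\le0$ imply

$$F(\gamma_t)\le F(\lambda_t-\theta)+\mu q_t^\top\nabla F(\gamma_t)\le2M\|e_t\|+\tfrac L2\|\theta\|^2-\mu q_t^\top\mathbb E_t[g_t].$$

Theorem 1 and (14) with $z=0$ give $\langle F(\gamma_t)\rangle\le C\beta^2\mu$. Taking $\alpha=\beta\sqrt\mu$ in (7), we get $\langle\|\gamma_t-\lambda^*\|\rangle\le C\beta\sqrt\mu$. Since $\mu q_t=(\gamma_t-\lambda^*)-e_t+\theta$, this proves (12).

*Cost.* By the choice of $x_t$,

$$\Psi_t(x_t)=D_t(\gamma_t)+(\theta-\mu q_t)^\top g_t-e_t^\top g_t-\lambda^{*\top}g_t. \tag{15}$$

Balance makes $\lambda^*$ a maximizer of $D$ on all of $\mathbb R^d$. So the first term has conditional mean $D(\gamma_t)\le D(\lambda^*)\le\Psi^*$, by (4). The second term averages to at most $M^2\mu/2$, by (14) with $z=\theta$. The third averages to zero, by Theorem 1.

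For the last term, consider the wasted service $q_{t+1}-q_t-g_t=[-q_t-g_t]^+$. Its norm is at most $MJ_{t+1}$, so

$$-\lambda^{*\top}g_t\le\lambda^{*\top}(q_t-q_{t+1})+M\|\lambda^*\|J_{t+1}.$$

Rule (2) with $V_t=\lambda^{*\top}q_t$, followed by Lemma 2, bounds its average by $C\exp(-\beta)$. This proves (13).

Finally, for small $\mu$, the value $\beta=\log^2(\mu)$ is admissible and satisfies $\exp(-\beta)\le\mu$. ∎

The last assertion of Theorem 2 is the tradeoff of [5, Theorem 3]. It includes the step size $1/(3L)$ and the case $K=1$, and it needs no lower bound on $N_{\rm off}$. The choice $\beta=\log(1/\mu)$ gives the same order of cost for balanced problems, with queue length $O(\log(1/\mu)/\sqrt\mu)$. The finite-time learning rates stated in [5] are neither used nor reproved here.

## 4. TWO EXAMPLES

This section explains the two provisos and is not needed for the proof. Both examples have one node, $A=-1$, $\mathcal X=[0,2]$ and a constant state. They satisfy Assumptions 1 and 2 with $L=\epsilon=r=1$. We take $\eta=1/3$ and $K=1$.

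**Example 1 (unbalanced flows).** Let $c_t=0$ and $\Psi_t(x)=(x-1)^2/2$. Then $\Psi^*=0$, $\lambda^*=0$ and $p=-1$. If training and the queue start at zero, then $\lambda_t=q_t=0$ for all $t$. For $\theta=\sqrt\mu\log^2(\mu)\le1$, the allocation is $x_t=1-\theta$. The optimality gap is $\mu\log^4(\mu)/2$, which is not $O(\mu)$.

**Example 2 (gradients stored at the hot start).** Let $c_t=1$ and $\Psi_t(x)=x^2/2$. The problem is balanced, with $\lambda^*=1$ and $\Psi^*=1/2$. Suppose that $\lambda_0\ne1$; for instance, one offline step from zero gives $\lambda_0=1/3$. Change step 2 to store $h^\circ:=D'(\lambda_0)\ne0$ for every new sample. We claim that the gap $\Gamma:=\langle\Psi_t(x_t)\rangle-\Psi^*$ stays bounded away from zero as $\mu\to0$.

The queue is bounded, because $x_t=2$ whenever $\mu q_t\ge2+\theta$. So the long-run service rate is at least $1$, and $\Gamma\ge\frac12\langle(x_t-1)^2\rangle$. Put $\ell_t:=|\lambda_{t+1}-\lambda_t|$. We have $\ell_t\le\min\{1,|\gamma_{t+1}-\gamma_t|+\mu\}$ and $|x_t-1|=\min\{1,|\gamma_t-1|\}$. Thus $\ell_t\le|x_{t+1}-1|+|x_t-1|+\mu$, and

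$$\langle\ell_t\rangle\le2\sqrt{2\Gamma}+\mu.$$

The learner does not depend on $\mu$, so it suffices to show that $\langle\ell_t\rangle>0$.

Suppose that $\langle\ell_t\rangle=0$. The direction $v_t:=D'(\lambda_t)-h_\tau+\bar h$ satisfies $|v_t|\le3$ and $\mathbb E_\tau[v_t]=D'(\lambda_t)$. If $\lambda_t\ge1$, the projection is inactive and $|v_t|=3\ell_t$. If $\lambda_t<1$, then $v_t$ has positive mean, so $\mathbb E_\tau|v_t|\le2\mathbb E_\tau[v_t^+]\le6\mathbb E_\tau[\ell_t]$. Hence $\langle|v_t|\rangle=0$, which implies

$$\langle|D'(\lambda_t)|\rangle=0,\qquad\langle|h_\tau-\bar h|\rangle=0. \tag{16}$$

Let $k_t$ count the online entries not yet overwritten just before the draw in slot $t$. The process $Z_t:=2k_t-N_t$ moves by $\pm1$, with conditional mean increment $-Z_t/N_t$. So $\mathbb E[Z_t^2]=O(t)$, and $k_t/N_t\to1/2$ in probability.

Apart from at most $N_{\rm off}$ entries, the others equal $D'(\lambda_j)$ for distinct $j<t$. By (16), their absolute values sum to $o(t)$ in expectation. Therefore $\bar h\to h^\circ/2$ in probability, while $h_\tau=h^\circ$ with probability at least $1/2-o(1)$. This contradicts the second equality in (16).

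## 5. CONCLUSIONS

The cost-delay tradeoff of online SAGA was derived from three drift inequalities: one for the learner, one for the queue length, and one for the frequency of empty queues. The only accuracy required of the learner is a vanishing time-average error. Under Assumptions 1 and 2, with new gradients stored at the current multiplier, the queue bound holds in general and the $O(\mu)$ cost bound holds for balanced problems. Neither proviso can simply be dropped from the cost bound.
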